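# Ordering-Based Local Search for Bayesian Network Structure Learning: A Classification of All Hereditary Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many heuristics for Bayesian Network Structure Learning (BNSL) maintain an ordering of the variables and repeatedly look for a better one within distance $r$. Grüttemeier, Komusiewicz, and Morawietz determined the parameterized complexity of this step for four distances. We determine it for every *hereditary* distance, that is, every distance that does not grow when a variable is deleted from, or appended to, both orderings.

The complexity is governed by the number $M$ of variable sets that occur as prefixes of orderings in the neighborhood. A single algorithm, independent of the distance, finds an ordering at least as good as all neighbors in $M^{O(1)}\cdot\mathrm{poly}(|I|)$ time. Conversely, if $M$ grows superpolynomially and without large jumps, then $M^{o(1)}\cdot\mathrm{poly}(|I|)$ time is impossible unless FPT = W[1]. For the parameter $r$ we obtain a trichotomy, which already holds for parent sets of size three. Finally, under the circuit version of the same assumption, we show that the largest polynomial-time searchable neighborhoods of any kind contain $(\Theta(\log n))^n$ orderings.

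## 1 Introduction

A Bayesian network describes a joint probability distribution by a directed acyclic graph (DAG) on its variables, together with the distribution of each variable given its parents. In score-based learning, the data assign a score to each candidate parent set, and one seeks a DAG of maximum total score. This task is called Bayesian Network Structure Learning (BNSL). It is NP-hard [4], and dynamic programming solves an instance $I$ with $n$ variables in $2^n\cdot\mathrm{poly}(|I|)$ time [13, 21].

Large instances are therefore handled by local search. Teyssier and Koller [22] proposed searching over orderings of the variables, because the best DAG for a fixed ordering is easy to compute. The operations in use include exchanging adjacent variables [22], reinserting one variable [2], and reinserting a block of variables [20]. Allowing several operations in one step removes local optima, but makes each step more expensive.

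Ordyniak and Szeider [17] studied this trade-off for operations on arcs. Grüttemeier, Komusiewicz, and Morawietz [11] studied it for orderings. They proved that searching within $r$ insertions or $r$ swaps is W[1]-hard for $r$. For the inversions distance and its windowed extension, they gave randomized algorithms with running time $2^{O(\sqrt r\log r)}\cdot\mathrm{poly}(|I|)$. They asked for faster algorithms and for results on further distances. Behind both requests is one question: which neighborhoods of an ordering can be searched efficiently?

**Our Results.** We answer this question for all hereditary distances. We adopt the permissive view of local search [10, 14], in which the algorithm must match every neighbor but may return an ordering from outside the neighborhood. All lower bounds also apply to the strict problem of [11]. Let $M$ be the number of vertex sets that form a prefix of some neighbor.

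1. There is a *universal* family of neighborhoods. Every ball of a hereditary distance lies in a member of this family that can be searched in $M^{O(1)}\cdot\mathrm{poly}(|I|)$ time (Theorem 5).
2. For the parameter $r$, every hereditary distance is FPT, or XP and W[1]-hard, or NP-hard for a constant radius. One combinatorial quantity decides which case applies (Theorem 7).
3. Our main result is that the universal algorithm is optimal up to the constant in the exponent, separately for each distance and each regularly growing radius (Theorem 12). In particular, polynomial-time search is possible exactly when $M$ is polynomial (Corollary 13).
4. For completely arbitrary neighborhoods, the largest size compatible with polynomial-time search is $(\Theta(\log n))^n$ (Theorem 14). However, $M$ alone need not determine their complexity (Theorem 15).

The first and third results also cover the swap distance, although it is not hereditary. Section 6 lists the consequences for concrete distances.

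Bounds such as Theorem 12 have usually been derived from the Exponential Time Hypothesis, whose refutation was recently reported (see [15]). We do not use that hypothesis. Like Molter [16], we derive running-time lower bounds from FPT ≠ W[1].

## 2 Preliminaries

**Notation.** Logarithms are binary, and $[i,j]=\{i,\dots,j\}$. Words are over $\{0,1\}$. A *subword* is obtained by deleting arbitrary letters. A *run* is a maximal interval of equal letters.

The vertex set is $N=[1,n]$. The *word of* $S\subseteq N$ is its indicator vector. The *core* of a word is what remains after removing its leading ones and trailing zeros. A nonempty core starts with $0$ and ends with $1$.

A *score table* $I$ lists, for each $v\in N$, parent sets $P\subseteq N\setminus\{v\}$ with nonnegative integer scores. The empty set is always listed, and in our constructions it has score $0$. The bit length of the table is $|I|\ge n$. Let $f_v(S)$ be the largest score of a listed parent set of $v$ contained in $S$.

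**Orderings.** We name the vertices so that the current ordering is $\tau=(1,\dots,n)$. For an ordering $\pi$, define
$$\mathrm{score}(\pi)=\sum_{v\in N}f_v(\{u:u<_\pi v\}).$$
This is the maximum score of a DAG with topological ordering $\pi$. The restriction of $\pi$ to $X\subseteq N$ is $\pi[X]$. A *prefix set* of $\pi$ consists of its first $i$ vertices, for some $i\in[0,n]$.

A *neighborhood* $\mathcal N$ is a set of orderings of $N$ that contains $\tau$. Its *prefix sets* are the prefix sets of its members, and its *prefix words* are their words. Their number is the *prefix number* $M(\mathcal N)$.

A *distance* $d$ assigns a nonnegative integer to each pair of orderings of the same set. It is invariant under renaming vertices and satisfies $d(\tau,\tau)=0$. Symmetry is not required. The *ball* $B_d(n,r)$ consists of the orderings $\pi$ with $d(\tau,\pi)\le r$, which we call *$r$-close*.

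**Parameterized Complexity.** See [7] for FPT, XP, and W[1]. Since our distances need not be computable, we allow algorithms and reductions to depend on the parameter value. Accordingly, FPT ≠ W[1] is meant in its nonuniform sense:

> For every $a$ there is a $k$ such that $k$-Clique on $\nu$-vertex graphs cannot be decided in $O(\nu^a)$ time.

Hardness is with respect to Turing reductions.

## 3 Hereditary Distances and a Universal Neighborhood

We consider the following problem.

> **Permissive $\mathcal N$-Local BNSL**
> **Input:** A score table $I$.
> **Task:** Find an ordering whose score is at least that of every ordering in $\mathcal N$.

The *strict* problem, studied in [11], asks whether some ordering in $\mathcal N$ reaches a given score $t$. The *improvement* problem is a promise problem. An algorithm must accept if some ordering in $\mathcal N$ is better than $\tau$, and must reject if $\tau$ is optimal among all orderings. An algorithm for either of the first two problems also solves the improvement problem.

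**Definition 1.** A distance is *hereditary* if it does not increase when a vertex is deleted from both orderings, or when a new vertex is appended to both.

The insert, inversions, window, and inversion-window distances of [11] are hereditary. So are the distances that count block insertions or segment reversals. Most of our proofs need only the following consequence.

**Definition 2.** A neighborhood on $n$ vertices is *closed* if, for every subword $z$ of a prefix word, $z0^{n-|z|}$ is also a prefix word.

**Lemma 3.** *All balls of hereditary distances and of the swap distance are closed.*

*Proof.* Let $d$ be hereditary, and let $S$ be a prefix set of an $r$-close ordering $\pi$. Suppose that $z$ occurs in the word of $S$ on the vertex set $X$. Restrict $\tau$ and $\pi$ to $X$, and append $n-|X|$ new vertices to both. The distance remains at most $r$, and the prefix set $S\cap X$ now has word $z0^{n-|z|}$.

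For swaps, let $j=|S\setminus[1,|S|]|$. Exactly $j$ swaps are needed to make $S$ a prefix set. The word of $S$ has $j$ zeros in its first $|S|$ positions and $j$ ones after them. Hence it contains the subword $0^j1^j$, but not $0^{j+1}1^{j+1}$. The prefix words of the ball are therefore exactly the words that avoid $0^{r+1}1^{r+1}$. This property survives deleting letters and appending zeros. ∎

The *volume* of a word with run lengths $a_1,\dots,a_\rho$ is $\prod_i(1+a_i)$. The volume of a set is the volume of the core of its word. Let $\mathrm{vol}(\mathcal N)$ be the largest volume of a prefix set of $\mathcal N$. For closed neighborhoods, this single prefix set determines the prefix number up to a polynomial.

**Lemma 4.** *For $B\ge1$, at most $(n+1)B^2$ subsets of $N$ have volume at most $B$. For every closed neighborhood $\mathcal N$,*
$$\mathrm{vol}(\mathcal N)^{1/3}\le M(\mathcal N)\le(n+1)\,\mathrm{vol}(\mathcal N)^2.$$

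*Proof.* Let $H(B)$ count the finite sequences of positive integers with $\prod_i(1+a_i)\le B$. For $1\le B<2$ we have $H(B)=1$. For $B\ge2$, induction gives
$$H(B)\le1+\sum_{j=2}^{\lfloor B\rfloor}H(B/j)\le1+\Bigl(\frac{\pi^2}{6}-1\Bigr)B^2\le B^2.$$
A set is determined by its number of leading ones and the run lengths of its core. This proves the first claim and the upper bound on $M=M(\mathcal N)$.

Now consider a prefix word whose core has run lengths $a_1,\dots,a_\rho$. Shorten these runs to arbitrary positive lengths and pad with zeros. This yields $\prod_i a_i$ distinct prefix words, so $\prod_i a_i\le M$. Moreover, the core contains every word of length $\rho/2$, so $2^{\rho/2}\le M$. Its volume is thus at most $2^\rho\prod_i a_i\le M^3$. ∎

The *universal neighborhood* $\mathcal U(n,B)$ consists of the orderings all of whose prefix sets have volume at most $B$. We search it by the standard recurrence [13, 21]. Restricting such a recurrence to a smaller set family is a known idea. Parviainen and Koivisto [18] use the ideals of a partial order, and general set families appear in [3, 5].

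**Theorem 5.** *A best ordering in $\mathcal U(n,B)$ can be found in $B^2\cdot\mathrm{poly}(|I|)$ time. Every closed neighborhood with prefix number $M$ is contained in $\mathcal U(n,M^3)$. Hence, given the number $M$, its permissive problem is solvable in $M^6\cdot\mathrm{poly}(|I|)$ time.*

*Proof.* List the family $\mathcal P$ of all sets of volume at most $B$, following the recursion in Lemma 4. Set $T[\emptyset]=0$. For the other $S\in\mathcal P$, in order of size, set
$$T[S]=\max_{v\in S,\ S\setminus\{v\}\in\mathcal P}\bigl(T[S\setminus\{v\}]+f_v(S\setminus\{v\})\bigr),\tag{1}$$
where an empty maximum is $-\infty$. By induction, $T[S]$ is the best total score of the vertices of $S$ over orderings of $S$ whose prefix sets all lie in $\mathcal P$. Traceback from $T[N]$ gives the desired ordering. The remaining claims follow from Lemma 4. ∎

If the prefix sets of $\mathcal N$ can be listed efficiently, we may use them as $\mathcal P$ and obtain running time $M\cdot\mathrm{poly}(|I|)$. An additional table coordinate for the remaining weight extends both algorithms to the weighted problem W-BNSL of [11].

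## 4 A Trichotomy for Parameterized Local Search

In this section $d$ is a hereditary distance, and the parameter is $r$. A *prefix word of radius $r$* is a prefix word of $B_d(n,r)$ for some $n$. By heredity, every subword of such a word is again one.

The *degree* $\delta(r)\in\mathbb N_0\cup\{\infty\}$ is the supremum of all $q$ with the following property: for every $\Lambda$, some prefix word of radius $r$ has at least $q$ runs of length at least $\Lambda$ in its core.

**Lemma 6.** *Fix $r$ with $\delta(r)<\infty$. The prefix words of radius $r$ have a bounded number of runs, and $\mathrm{vol}(B_d(n,r))=\Theta(n^{\delta(r)})$.*

*Proof.* If the number of runs were unbounded, every word would be a prefix word of radius $r$, and $\delta(r)$ would be infinite. So let $\rho$ bound the number of runs.

For some $\Lambda$, no core has more than $\delta(r)$ runs of length at least $\Lambda$. Every volume is therefore at most $\Lambda^\rho(n+1)^{\delta(r)}$.

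The lower bound is trivial if $\delta(r)=0$. Otherwise, take a core with $\delta(r)$ runs of length at least $n$. Shorten them to length $\lfloor(n-\rho)/\delta(r)\rfloor$, shorten the other runs to length $1$, and pad with zeros to length $n$. ∎

**Theorem 7.** *For every hereditary distance, the permissive problem parameterized by $r$ is*

1. *FPT, if $\delta$ is bounded;*
2. *XP and W[1]-hard, if $\delta$ is finite everywhere but unbounded;*
3. *NP-hard for a constant radius, if $\delta(r)=\infty$ for some $r$.*

*The hardness results also hold for the strict problem, and even if all parent sets have size at most three.*

As in the reduction of [11], vertices will pay for being placed ahead of certain checking vertices. The new difficulty is that we do not know which movements $d$ permits. The next lemma shows that four possibilities suffice.

Let $z$ be a word and let $K\ge1$. A *layout* of $[1,K+|z|]$ designates either the first $K$ or the last $K$ vertices as a set $Y$. It names them $y_1,\dots,y_K$ in increasing or in decreasing order. The remaining vertices form a set $X$, and $z$ is the indicator vector of a set $A\subseteq X$. An ordering *realizes* $z$ in this layout if it lists $A$ first, then $y_1,\dots,y_K$, and then $X\setminus A$.

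**Lemma 8.** *Let $\delta(r)\ge4k+5$ and $m\ge1$. There is a letter $b$ with the following property. Let $K\le m$, and let $z$ be a word of length at most $m$ with exactly $k$ letters different from $b$. Then some $r$-close ordering realizes $z$ in one of the four layouts.*

*Proof.* Put $\Lambda=m+2m^2$. Some prefix word of radius $r$ has $2k+3$ runs of length at least $\Lambda$ with the same letter $b$. Let $\bar b$ be the other letter, and let $w=(b^\Lambda\bar b)^{k+1}$. By heredity, $ww$ is the word of a prefix set $S$ of an $r$-close ordering $\pi$.

If $b=1$, let $Y_0$ consist of the last $2K^2$ vertices of $S$ on $\pi$. If $b=0$, let it consist of the first $2K^2$ vertices after $S$. One of the two copies of $w$ contains at least $K^2$ vertices of $Y_0$. Any sequence of $K^2$ distinct numbers has a monotone subsequence of length $K$ [8]. Hence $K$ of these vertices appear on $\pi$ in increasing or decreasing order. Let them form $Y$.

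In the other copy of $w$, every run of $b$ has at least $m$ positions outside $Y_0$, and no letter $\bar b$ lies in $Y_0$. So $z$ occurs in this copy on a set $X$ disjoint from $Y_0$. On $\pi$, the set $X\cap S$ precedes $Y_0$, and $X\setminus S$ follows $Y_0$. The restriction $\pi[X\cup Y]$ is the required ordering. ∎

*Proof of Theorem 7.* Theorem 5 and Lemma 6 give running time $g(r)\,n^{2\delta(r)}\cdot\mathrm{poly}(|I|)$ for some function $g$. This proves the algorithmic claims. For hardness, let $(G,k)$ be a Clique instance with $\nu$ vertices. We may assume that $2\le k\le\nu$ and that $G$ is not complete.

*Construction.* A *covering system* consists of a set $X$, a budget $s\le|X|$, and families $\mathcal C_1,\dots,\mathcal C_K$ of subsets of $X$. A solution is a set $A\subseteq X$ with $|A|\le s$ that contains a member of every family. We use two such systems.

- In System 0, $X=[1,k]\times V(G)$ and $s=k$. For each $i<j$ there is one family. It consists of all sets $\{(i,a),(j,a')\}$ with $a$ adjacent to $a'$.
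- In System 1, $X=V(G)$ and $s=\nu-k$. For each pair of distinct nonadjacent vertices $a,a'$ there is the family $\{\{a\},\{a'\}\}$.

Each system has a solution if and only if $G$ has a $k$-clique. In that case System $b$ has a solution whose word has exactly $k$ letters different from $b$.

For each system and each layout we build a score table. For every $C\in\mathcal C_j$, the vertex $y_j$ has parent set $C\cup\{y_{j-1}\}$ with score $|X|+1$, where $y_0$ is omitted. Every $x\in X$ has parent set $\{y_K\}$ with score $1$. The threshold is
$$t=K(|X|+1)+|X|-s.$$
For all eight instances we use one radius $r$ with $\delta(r)\ge4k+5$.

*Correctness.* $(\Rightarrow)$ Suppose that $G$ has a $k$-clique. Apply Lemma 8 with $m$ at least $K$ and $|X|$ in both systems. For the resulting letter $b$, an $r$-close ordering realizes a solution of System $b$ in some layout. Its score is at least $t$.

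$(\Leftarrow)$ Suppose that any ordering, $r$-close or not, reaches $t$ in one of the instances. Then every $y_j$ has positive score, so $y_1,\dots,y_K$ appear in this order. The set $A$ of vertices of $X$ preceding $y_K$ contains a member of every family. Its vertices score $0$, so $|A|\le s$. Thus $G$ has a $k$-clique.

Consequently, a strict or permissive algorithm decides $(G,k)$ with eight calls. The construction takes polynomial time, and $r$ depends only on $k$. If $\delta(r)=\infty$, the same $r$ works for all $k$. ∎

For the strict problem, an algorithm needs some information about $d$. Call $d$ *finitely based* if for each $r$ there is a $\beta$ such that $d(\tau,\pi)>r$ implies $d(\tau[X],\pi[X])>r$ for some $X$ with $|X|\le\beta$. For inversions, for example, $\beta=2r+2$ works. The next argument adapts the insertion encoding of Albert, Linton, and Ruškuc [1].

**Proposition 9.** *For finitely based hereditary distances, all of Theorem 7 holds for the strict problem.*

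*Proof.* Fix $r$ with $\delta(r)<\infty$. Apply recurrence (1) to the sets that obey the bounds of Lemma 6 on the volume and the number of runs.

Let $\sigma$ be an ordering of such a set $S$, and let $X\subseteq S$ with $|X|\le\beta$. The *type* of $X$ records the permutation that takes $\tau[X]$ to $\sigma[X]$. It also records, for each vertex of $X$, the index of its run in the word of $S$. The *profile* of $\sigma$ is the set of types that occur. The number of profiles is bounded in terms of $r$.

Fix $S$ and $v\notin S$. The run index of a vertex $x\in S$ determines whether $x<v$, and it determines the run index of $x$ in $S\cup\{v\}$. Hence the profile after appending $v$ is determined by the previous profile, and we can add the profile as a table coordinate. The final profile tells us whether all restrictions to at most $\beta$ vertices are $r$-close. This is the case exactly when the whole ordering is $r$-close. ∎

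## 5 A Matching Lower Bound for Every Distance and Radius

Theorem 7 does not say how the running time of an FPT algorithm must depend on $r$. Nor does it say how fast $r$ may grow with $n$ in polynomial time. We now show that every source of prefix sets causes hardness, whether it is a few long runs, many short runs, or any mixture of scales.

The idea is to store $\Omega(\log B)$ bits in the subwords of a word of volume $B$. The reduction does not know this word, so one code must work for all words at once.

**Lemma 10.** *Let $\nu=2^\ell$ with $\ell\ge1$. In $\mathrm{poly}(\nu)$ time one can compute a set $Z$ of $O(\nu^4)$ nonempty words and a map $\mathrm{dec}\colon Z\to\{0,1\}^\ell$ with the following property. For every word $w$ of volume at least $\nu^5$ and every $c\in\{0,1\}^\ell$, some subword $z\in Z$ of $w$ satisfies $\mathrm{dec}(z)=c$.*

*Proof.* There are two kinds of codewords. First, every word of length $\ell$ belongs to $Z$ and decodes to itself.

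Second, consider a word with fewer than $2\ell$ runs. Write each run length in binary, remove its leading $1$, and concatenate the results. If this gives exactly $\ell$ bits, the word belongs to $Z$ and decodes to these bits.

A run that contributes $j$ bits has length at least $2^j>j$. Words of the second kind are therefore longer than $\ell$, and $\mathrm{dec}$ is well defined. Such a word is determined by its first letter, its $\ell$ bits, and a division of these bits into fewer than $2\ell$ possibly empty pieces. This leaves at most $2\cdot2^\ell\cdot2^{3\ell}$ possibilities.

If $w$ has at least $2\ell$ runs, it contains $c$ itself. Otherwise, note that a run of length $a$ can be shortened to a nonempty run contributing any prescribed string of at most $\lfloor\log(1+a)\rfloor-1$ bits. These capacities sum to at least $5\ell-2\cdot2\ell=\ell$. Distribute $c$ over the runs and shorten them accordingly. No runs merge, since all remain nonempty. ∎

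The following reduction makes no use of the neighborhood. The same list of tables works for all of them.

**Proposition 11.** *Let $G$ be a graph on $\nu=2^\ell\ge2$ vertices, let $k\ge2$, and let $n\ge1$. One can construct at most $(n+1)^{k^2+2}$ score tables on $[1,n]$, each in $(\nu n)^{O(1)}$ time with an absolute exponent, such that the following hold.*

1. *If $G$ has no $k$-clique, then $\tau$ is optimal among all orderings in every table.*
2. *If $G$ has a $k$-clique and $\mathcal N$ is a closed neighborhood with $\mathrm{vol}(\mathcal N)\ge\nu^{5k}(n+1)^{k^2+2}$, then in some table an ordering in $\mathcal N$ is better than $\tau$.*

*Proof.* *Intuition.* One prefix set spells out the $k$ vertices of a clique. The $\binom k2$ vertices that follow this prefix check the edges. We cannot control which vertices these are, so we try all possibilities. Two further vertices, $u$ and $v$, form a switch that gives $\tau$ a score just below the target.

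*Construction.* Identify $V(G)$ with $\{0,1\}^\ell$. Put $K=\binom k2$ and $u=K+2$. A *signature* consists of

- consecutive nonempty intervals $J_1,\dots,J_k\subseteq[u+1,n]$, the first starting at $u+1$;
- integers $s_i\in[0,|J_i|]$ for $i\in[1,k]$;
- distinct vertices $y_{ij}\ne u$ for $1\le i<j\le k$, which form a set $Y$;
- a vertex $v\in[1,u-1]\setminus Y$.

There are at most $(n+1)^{2k+K+1}\le(n+1)^{k^2+2}$ signatures, and we build one table for each.

Let $X=(J_1\cup\dots\cup J_k)\setminus Y$ and $s=\sum_i s_i$. Let $\mathcal T_i$ consist of the sets $T\subseteq J_i\setminus Y$ of size $s_i$ whose indicator vector within $J_i$ belongs to the code $Z$ of Lemma 10. We write $\mathrm{dec}(T)$ for the decoded vertex of $G$. Set
$$t=(K+1)n+|X|-s,\qquad\Gamma=|X|+n\cdot|\{y\in Y:y>u\}|.$$
Since $s<n$, we have
$$\Gamma\le Kn+|X|\le t-1.\tag{2}$$
The nonempty parent sets are as follows.

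| Vertex | Parent sets | Score |
|---|---|---|
| $x\in X$ | $Y$ and $\{v\}$ | $1$ |
| $y_{ij}$ | $\{u\}\cup T\cup T'$ for $T\in\mathcal T_i$, $T'\in\mathcal T_j$ with $\mathrm{dec}(T)$ adjacent to $\mathrm{dec}(T')$ | $n$ |
| $y_{ij}$, if $y_{ij}>u$ | additionally $\{v\}$ | $n$ |
| $v$ | $Y\cup\{u\}$ | $n$ |
| $u$ | $[1,u-1]$ | $t-1-\Gamma$ |

The table has $O(n\nu^8)$ entries and can be computed in $(\nu n)^{O(1)}$ time.

**Claim 1.** *Every ordering in which all of $[1,u-1]$ precede $u$ has score at most $t-1$. Moreover, $\mathrm{score}(\tau)=t-1$.*

*Proof.* In such an ordering, $v$ and every $y\in Y$ with $y<u$ precede $u$. All their nonempty parent sets contain $u$, so they score $0$. The total is at most $(t-1-\Gamma)+\Gamma$. The ordering $\tau$ attains this bound, since $v$ precedes every vertex larger than $u$ on $\tau$. ◇

**Claim 2.** *If some ordering has score at least $t$, then $G$ has a $k$-clique.*

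*Proof.* By Claim 1, the vertex $u$ scores $0$ in this ordering. By (2), all $K+1$ vertices of $Y\cup\{v\}$ must then score $n$. In particular, $v$ follows all of $Y$, so no vertex of $Y$ can use the parent set $\{v\}$. Each $y_{ij}$ is thus preceded by sets in $\mathcal T_i$ and $\mathcal T_j$ that decode to adjacent vertices. Choose such a pair for each $y_{ij}$, and let $A\subseteq X$ be the union of all chosen sets.

A vertex of $A$ precedes some vertex of $Y$, and hence also $v$. It therefore scores $0$. This gives $t\le(K+1)n+|X|-|A|$, that is, $|A|\le s$. On the other hand, $|A\cap J_i|\ge s_i$ for every $i$. Equality must hold throughout, so every set chosen from $\mathcal T_i$ equals $A\cap J_i$. The $k$ vertices $\mathrm{dec}(A\cap J_i)$ are pairwise adjacent. ◇

The two claims prove the first statement.

*Existence of an improving neighbor.* Let $c_1,\dots,c_k$ be a clique, and let $w$ be the core of a prefix word of $\mathcal N$ with volume $\mathrm{vol}(\mathcal N)$. Each run contributes a factor of at most $n+1$ to the volume. Hence $w$ has more than $2K+2=k^2-k+2$ runs, and its first $2K+2$ runs contain $0^{K+1}1$.

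The rest of $w$ has volume at least $(\nu^5(n+1))^k$. Repeatedly cut off the shortest sequence of whole runs with volume at least $\nu^5$. Each such piece has volume at most $\nu^5(n+1)$, so we obtain at least $k$ pieces. By Lemma 10, the $i$th piece contains a codeword $z_i$ with $\mathrm{dec}(z_i)=c_i$. Since $\mathcal N$ is closed,
$$0^{K+1}\,1\,z_1\cdots z_k\,0\cdots0$$
is the word of a prefix set $S$ of some $\pi\in\mathcal N$. Note that $u\in S$.

Let $J_i$ be the interval occupied by $z_i$, and let $s_i$ be its number of ones. Let $Y$ consist of the $K$ vertices directly after $S$ on $\pi$, named arbitrarily. Choose $v\in[1,K+1]\setminus Y$. This is a signature, and $S\cap J_i\in\mathcal T_i$ for all $i$.

In the corresponding table, every vertex of $Y$ scores $n$ on $\pi$. The vertex $v$ lies outside $S\cup Y$, so it follows $Y\cup\{u\}$ and scores $n$. The $|X|-s$ vertices of $X\setminus S$ follow $Y$ and score $1$ each. Hence $\mathrm{score}(\pi)\ge t>\mathrm{score}(\tau)$. ∎

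We can now prove the main result. It applies to $\mathcal N_n=B_d(n,r(n))$ for any hereditary distance $d$ and any radius function $r(n)$, including constant ones.

**Theorem 12.** *Assume FPT ≠ W[1]. For every $c\ge1$ there are $\varepsilon>0$ and $C$ with the following property. Let $(\mathcal N_n)$ be any sequence of closed neighborhoods whose prefix numbers satisfy $M(n)\ge n^C$ for all large $n$.*

1. *The improvement problem cannot be solved in $O(|I|^c)$ time.*
2. *If also $M(n+1)\le M(n)^2$ for all large $n$, it cannot be solved in $O(M(n)^\varepsilon|I|^c)$ time.*

*Proof.* We fix $k\ge2$ at the end, depending only on $c$. Put $\varepsilon=1/(24k)$ and $C=24k(k^2+2)$. Suppose that an algorithm $\mathcal A$ violates one of the two statements, and let the relevant growth conditions hold from $n_0$ on. We decide $k$-Clique for a graph $G$ on $\nu$ vertices. By adding isolated vertices, we may assume that $\nu$ is a sufficiently large power of two.

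*A suitable size.* Let $n^*$ be the least $n\ge n_0$ with $M(n)\ge\nu^{12k}$. Since $\nu$ is large, $n^*>n_0$. Thus
$$(n^*-1)^C\le M(n^*-1)<\nu^{12k},$$
which implies $(n^*+1)^{k^2+2}\le\nu$ for large $\nu$. By Lemma 4,
$$\mathrm{vol}(\mathcal N_{n^*})\ge\sqrt{\nu^{12k}/\nu}\ge\nu^{5k+1}\ge\nu^{5k}(n^*+1)^{k^2+2}.$$
So the second statement of Proposition 11 applies to $\mathcal N_{n^*}$.

Under the additional growth condition, $M(n^*)<\nu^{24k}$, and hence $M(n^*)^\varepsilon<\nu$. In either case, $\mathcal A$ finishes on every table for $n^*$ within $\nu^{ac}$ steps, where $a$ is an absolute constant.

*Algorithm.* We need not know $n^*$. For every $n$ with $(n+1)^{k^2+2}\le\nu$, construct the tables of Proposition 11. Run $\mathcal A$ on each of them for $\nu^{ac}$ steps, and accept if some run accepts.

*Correctness.* If $G$ has no $k$-clique, then $\tau$ is optimal in every table, and no run accepts. If $G$ has a $k$-clique, a run for $n=n^*$ accepts.

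*Running time.* There are at most $\nu^2$ tables. The total time is therefore $O(\nu^{a'c})$ for an absolute constant $a'$. Since FPT ≠ W[1], we can choose $k$ so that $k$-Clique has no such algorithm. This is a contradiction. ∎

**Corollary 13.** *Assume FPT ≠ W[1]. Let $(\mathcal N_n)$ be closed neighborhoods such that $\log M(n)/\log n$ has a finite or infinite limit. The following are equivalent.*

1. *The improvement problem is solvable in polynomial time.*
2. *$M(n)=n^{O(1)}$.*
3. *$\mathcal N_n\subseteq\mathcal U(n,n^{O(1)})$.*
4. *The permissive problem is solvable in polynomial time.*

*Proof.* Theorem 12 shows that the first statement implies the second. Theorem 5 gives the next two implications, and the fourth statement implies the first by definition. ∎

## 6 Parameterized Local Search for Concrete Distances

To classify a distance, it now suffices to count words. Table 1 gives the outcome for the usual operations.

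| Distance | Prefix number | Polynomial time for | No polynomial time for |
|---|---|---|---|
| Inversions, inversion-window | $2^{\Theta(\sqrt r)}$ | $r=O(\log^2n)$ | $r=\omega(\log^2n)$ |
| Window | $2^{\Theta(r)}$ | $r=O(\log n)$ | $r=\omega(\log n)$ |
| Insert, swap, block insertion, reversal | $n^{\Theta(r)}$ | $r=O(1)$ | $r=\omega(1)$ |

*Table 1. Prefix numbers are given for $1\le r\le\sqrt n$, up to factors polynomial in $n$. The last column assumes FPT ≠ W[1].*

For a distance that counts operations, the prefix words are exactly the words obtainable from some $1^j0^{n-j}$ by at most $r$ operations. Each operation in the last row creates $O(1)$ runs, and $r$ of them can bring any $r$ vertices to the front. This gives $\binom nr\le M\le n^{O(r)}$.

The window distance permits arbitrary changes within one interval of $r+1$ positions. Its prefix words are those whose core has length at most $r+1$.

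For inversions, a word is a prefix word if and only if it has at most $r$ pairs consisting of a $0$ and a later $1$. Fomin and Pilipczuk [9, Lemma 5] bound the number of these words by $O(n\,e^{\pi\sqrt{2r/3}})$, using integer partitions. Conversely, every word of length $\lfloor\sqrt r\rfloor$, padded with zeros, qualifies. The inversion-window distance allows $r$ inversions in each of several disjoint windows. It has the same prefix sets, because a prefix cuts at most one window.

For these last two distances the strict problem is also easy to handle. Appending $v$ to $S$ creates $|\{x\in S:x>v\}|$ inversions, so we add a counter to (1). For the inversion-window distance, the counter is reset whenever $S=[1,|S|]$. The count of [9] thus yields the $2^{O(\sqrt r)}\cdot\mathrm{poly}(|I|)$ algorithms asked for in [11].

In all three rows, increasing $n$ or $r$ by one increases $M$ by at most a factor polynomial in $n$. We may therefore apply Theorem 12 with $r(n)=\lfloor\sqrt n\rfloor$. Up to $\mathrm{poly}(|I|)$ factors, it excludes the running times $2^{o(\sqrt r)}$, $2^{o(r)}$, and $n^{o(r)}$ in the respective rows, even for the improvement problem.

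The third case of Theorem 7 occurs as well. The number of positions $i$ with $\pi(i)>\pi(i+1)$ is a hereditary distance, and at radius $1$ every set is a prefix set.

## 7 Limits for Arbitrary Neighborhoods

We now drop all structural assumptions. Deineko and Woeginger [6] studied how large a polynomial-time searchable neighborhood can be for the traveling salesman and quadratic assignment problems. Gutin and Yeo [12] obtained upper bounds for the former from a circuit assumption. For BNSL, Proposition 11 gives a tight answer.

A set $\Delta$ is *shattered* by a family if every subset of $\Delta$ is the intersection of $\Delta$ with a member of the family. We use the Sauer–Shelah lemma [19]: for $m\ge D\ge1$, a family on $m$ elements that shatters no set of size $D+1$ has at most $(em/D)^D$ members.

**Theorem 14.** *Assume that for every $a$ there is a $k$ such that $k$-Clique has no circuits of size $O(\nu^a)$. Let $(\mathcal N_n)$ be arbitrary neighborhoods with*
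$$|\mathcal N_n|^{1/n}=\omega(\log n)\qquad\text{or}\qquad M(\mathcal N_n)=n^{\omega(\log n)}.$$
*Then the improvement problem is not solvable in polynomial time. Conversely, there are neighborhoods of size $(\Omega(\log n))^n$ whose strict problem is solvable in polynomial time.*

*Proof.* For the converse, divide $\tau$ into fixed intervals of length $\lceil\log n\rceil$ and allow each to be permuted arbitrarily. This neighborhood has the stated size and $O(n^2)$ prefix sets. Recurrence (1) optimizes over it exactly.

*A large shattered set.* Let $D=D(n)$ be the largest size of a set shattered by the prefix sets of $\mathcal N_n$. Then $M(\mathcal N_n)\le(en)^D$. We show that also $|\mathcal N_n|\le(64D)^n$.

Describe an ordering by recursively bisecting its positions until the intervals have length at most $2D$. For each bisected interval, we specify which of its vertices occupy its first half. If the interval has length $m$, the Sauer–Shelah lemma leaves at most $(em/D)^D$ choices. For $j\ge1$, the intervals with length in $(2^jD,2^{j+1}D]$ are disjoint, so there are at most $n/(2^jD)$ of them. The logarithm of the total number of choices is thus at most
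$$n\sum_{j\ge1}\frac{j+1+\log e}{2^j}\le5n.$$
The final intervals can be ordered in at most $(2D)^n$ ways, which proves the bound. Either hypothesis of the theorem therefore implies $D(n)=\omega(\log n)$.

*Reduction.* Fix $k\ge2$, and let $G$ have $\nu=2^\ell$ vertices, with $\nu$ large. The prefix sets of $\mathcal N_\nu$ shatter a set $\Delta$ of size $n'=6k\ell$. Restrict all orderings of $\mathcal N_\nu$ to $\Delta$. In the resulting neighborhood every word is a prefix word. So this neighborhood is closed, and its volume is
$$2^{n'}=\nu^{6k}\ge\nu^{5k}(n'+1)^{k^2+2}.$$

Place the at most $(n'+1)^{k^2+2}\le\nu$ tables of Proposition 11 on $\Delta$, and give all other vertices only the empty parent set. An $O(|I|^c)$-time improvement algorithm then decides whether $G$ has a $k$-clique. Hard-wiring $\Delta$ yields circuits of size $\nu^{O(c)}$ with an exponent independent of $k$, a contradiction. ∎

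Theorem 14 leaves a gap between polynomial and quasipolynomial prefix numbers. Within this gap, a neighborhood that is not closed can be so irregular that no small score table makes much of it difficult.

**Theorem 15.** *There are neighborhoods $\mathcal N_n$ with $M(\mathcal N_n)=n^{\omega(1)}$ whose permissive problem is solvable in polynomial time, given random access to a fixed list of the orderings in $\mathcal N_n$.*

*Proof.* *Construction.* Let $n$ be large. Put
$$L=\lfloor\log\log\log n\rfloor,\qquad m=9L\cdot5^L,\qquad h=\lceil\log^2n\rceil.$$
Let $n_0=n$ and $n_{i+1}=\lfloor n_i^{1/4}\rfloor$. Then $n_L\ge n^{5^{-L}}$. Since $m$ is polynomial in $\log\log n$, we have $m4^mh=n_L^{o(1)}$ and $(2m)!\le n$.

Let $J_0=[1,n]$. Let $J_{i+1}$ consist of the last $n_{i+1}$ among the first $\lfloor n_i/2\rfloor$ positions of $J_i$. Build a complete $n$-ary tree of depth $L$ whose nodes carry orderings. The root carries $\tau$. Each child of a node of depth $i$ is obtained by permuting the entries in $J_i$ uniformly and independently. Let $\mathcal N_n$ consist of all these orderings, listed in tree order.

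For a node $z$ of depth $i$, let its *window* $W_z$ be the set of vertices in the positions $J_i$. Let $S_z$ be the set of vertices before the window. All descendants of $z$ differ from $z$ only inside its window.

For two distinct leaves, the sets $S_z$ agree with probability at most $2^{-n_{L-1}/4}$, as one sees by exposing one of the two leaves last. Hence $M(\mathcal N_n)\ge n^L$ with probability $1-o(1)$.

*Easy nodes.* Fix a score table and a node $z$. Let $P(v,R')$ be the best listed parent set of $v$ within $(S_z\cup W_z)\setminus R'$, with ties broken by list position. Start with $R=\emptyset$. In each round, look for
$$v\in W_z,\qquad R'\subseteq R,\qquad x\in P(v,R')\cap(W_z\setminus R).$$
Take the first such triple and add $v$ and $x$ to $R$. Call $z$ *hard* if $m$ rounds succeed, and *easy* otherwise. This test takes polynomial time.

Suppose that $z$ is easy, with final set $R$. For $v\in W_z$ and $A\subseteq W_z$, the set $P(v,R\setminus A)$ is the best parent set within a superset of $S_z\cup A$. Since no further round succeeds, it lies in $S_z\cup(A\cap R)$. Thus
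$$f_v(S_z\cup A)=f_v(S_z\cup(A\cap R)).$$
Some best rearrangement of the window therefore starts with $R$, and the order of the remaining vertices is irrelevant. We find it by trying at most $(2m)!$ orderings.

*Algorithm.* Traverse the tree from the root and record the ordering of each visited node. At an easy node, also record the best rearrangement of its window and skip its descendants. Return the best recorded ordering. It is at least as good as every ordering in $\mathcal N_n$.

*Running time.* If $|I|>n^L$, the whole tree has $O(|I|)$ nodes. So fix a table with $|I|\le n^L$. Expose the nodes in breadth-first order, and consider a child $z$ of a node of depth $i$. Let $U$ be the random set in the first $\lfloor n_i/2\rfloor$ positions of $J_i$.

A listed parent set with more than $h$ vertices in the parent's window has all of them in $U$ with probability at most $2^{-h}$. Hence, except with probability $|I|2^{-h}\le n^{-3L}$, every listed parent set within $S_z\cup W_z$ has at most $h$ vertices in $U$. Condition on such a set $U$. This fixes all sets $P(v,R')$, while $W_z$ is still a uniformly random $n_{i+1}$-subset of $U$.

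Put $p=n_{i+1}/|U|$. Any $j$ given vertices lie in $W_z$ with probability at most $p^j$. We take a union bound over all possible sequences of $m$ rounds. In each round, $v$ is either one of at most $2m$ earlier vertices or one of at most $|U|$ new vertices. There are at most $4^m$ choices of $R'$ and at most $h$ choices of $x$, and $x$ is always new. Therefore $z$ is hard with probability at most
$$\bigl((2m+p|U|)\,4^mh\,p\bigr)^m=\bigl(n_i^{-1/2+o(1)}\bigr)^m\le n_i^{-m/3}\le n^{-3L}.$$

Altogether, each non-root node is hard with probability at most $2n^{-3L}$, conditional on all earlier nodes. There are at most $2n^L$ such nodes. For a table with $s$ bits, at least $s$ of them are hard with probability at most $(4n^{-2L})^s\le8^{-s}$. Summing over the at most $2^s$ tables of each size $s\le n^L$ gives a total failure probability of at most $1/3$.

Hence there is one tree with $M(\mathcal N_n)\ge n^L$ for which every table has $O(|I|)$ hard nodes. For this tree the algorithm always visits $O(n|I|)$ nodes. ∎

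## 8 Conclusion

For hereditary distances, the number of prefix sets determines the cost of a local search step up to a polynomial, and one universal family of neighborhoods contains all tractable cases. A new operation on orderings can thus be classified by examining the runs in its prefix words, without a new algorithm or reduction.

Several questions remain open. First, we have not determined the best constant in the exponent of $M$. Second, Theorem 12 uses parent sets of unbounded size, unlike Theorem 7, so the thresholds in the first two rows of Table 1 might be larger for bounded in-degree. Third, our score tables are arbitrary, as in [11], and scores computed from data might admit larger searchable neighborhoods. Finally, experiments could show whether hill climbing with $\mathcal U(n,B)$ finds better networks than its known special cases do in the same time.
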